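# Fast High-Precision Probability Estimation in Markov Models: $\widetilde O(m\sqrt n)$ Time for Lazy and Continuous-Time Chains

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a randomized algorithm that computes the distribution of a finite Markov chain after $\ell$ steps, to total error $\delta$, with only polylogarithmic dependence on $\ell$ and $1/\delta$. For a lazy or continuous-time chain with $n$ states and $m$ transitions, it uses $\widetilde O(m\sqrt n)$ arithmetic operations. It needs no assumption of reversibility, irreducibility or mixing. To our knowledge, this is the first subquadratic bound for sparse non-reversible chains at long horizons and high precision. For an arbitrary discrete-time chain the cost is $\widetilde O(m\sqrt{n\tau})$, where $\tau\le n$ measures how close the chain is to being periodic.

The algorithm rests on an approximate Cayley–Hamilton theorem: the first $\ell$ powers of the transition matrix all lie within $\delta$ of one space of dimension $\widetilde O(\sqrt{n\tau})$. This dimension is optimal up to logarithmic factors. Under the $k$-Cycle hypothesis, the exponent of the running time is also optimal for sparse chains, even for a single transition probability.

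## 1 Introduction

Many questions about a stochastic system concern its state at a prescribed time: whether a buffer is full at the end of the day, or whether a component has failed by the end of a mission. These are instances of *multi-step transition probability (MSTP) estimation*, as studied by Banerjee and Lofgren [1]. The input is a transition matrix $P$ with $n$ states and $m$ nonzero entries, a source distribution $\sigma$, a target $t$ and a length $\ell$. The goal is to find

$$\mathbf p_\sigma^\ell[t]=\sigma P^\ell e_t^T$$

with small relative error whenever it exceeds a threshold $\delta$.

The bidirectional estimator of [1] takes time $\widetilde O(\ell^{3/2}\sqrt{\bar d/\delta})$ for a uniformly random target, where $\bar d=m/n$. It carried a speedup over from PageRank, where the walk length is geometric and hence memoryless, to walks of fixed length.

For long walks and small thresholds, the two problems have since drifted apart. PageRank can be computed on any directed graph in nearly linear time, with polylogarithmic dependence on the mean walk length and on the accuracy [4, 6]. For fixed lengths, every general method we know of is polynomial in $\ell$, polynomial in $1/\delta$, or at least quadratic in $n$. Ahmadinejad et al. [7] ask whether an entry of $P^\ell$ can be computed to high precision in nearly linear time. For sparse lazy chains we obtain the exponent $3/2$, and we show that improving it would refute a standard hypothesis.

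### 1.1 Our Results

A chain is *lazy* if $P(v,v)\ge 1/2$ for every state $v$. For general chains, we define the *aperiodicity time* $\tau$ as the least $k\in\{1,\dots,n\}$ such that

$$\max_s\ \|e_sP^{k-1}-e_sP^{k}\|_{TV}\le 1/2 ,$$

and set $\tau=n$ if there is no such $k$. This compares two walks from the *same* state, so it places no restriction on bottlenecks. Every lazy chain has $\tau=1$, however slowly it mixes.

Throughout, $n\ge2$ and $\delta\in(0,1)$. We write $\|B\|_\infty$ for the largest absolute row sum of $B$, and $\widetilde O$ hides powers of $\log(n\ell_{\max}/\delta)$. As in [6], time counts exact arithmetic operations.

**Main Theorem** (Theorems 1 and 3 in Section 2.3). *Given any finite chain $P$, a maximum length $\ell_{\max}$ and an error $\delta$, the algorithm* `Resonant-MSTP` *runs, with high probability, in time $\widetilde O(m\sqrt{n\tau})$. It returns $r=\widetilde O(\sqrt{n\tau})$ implicitly represented matrices $\Phi_1,\dots,\Phi_r$ and explicit coefficients $c_a(\ell)$ such that*

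$$\Big\|P^\ell-\sum_{a=1}^r c_a(\ell)\,\Phi_a\Big\|_\infty\le\delta\qquad\text{for all }1\le \ell\le\ell_{\max}.$$

*Each $\Phi_a$ can be applied to a row or column vector in time $\widetilde O(m)$. The algorithm does not need to know $\tau$.*

Thus, for a lazy chain, the whole vector $\sigma P^\ell$ costs $\widetilde O(m\sqrt n)$. Each further query $(\ell,t)$ from the same source costs $\widetilde O(\sqrt n)$. Running the algorithm with error $\epsilon\delta$ gives relative error $\epsilon$ for *every* target whose probability exceeds $\delta$. The same bounds hold in continuous time, which includes heat kernels of directed graphs (Section 3).

The algorithm has three components:

- **Decomposition.** We write $P^\ell$ as a Fourier sum of powers of PageRank operators with complex damping factors.
- **Complex PageRank.** We apply each such operator in nearly linear time.
- **Resonance search.** The sum has at least $\ell$ terms, but only $\widetilde O(\sqrt{n\tau})$ of them are non-negligible. We find these by bisection.

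The bound on the number of terms (Theorem 2) is what removes the horizon from the running time. It is complemented by two lower bounds.

**Lower Bounds** (Theorems 4 and 5 in Section 4). *For every $\tau\le n$, some chain with aperiodicity time at most $\tau$ requires $r=\Omega(\sqrt{n\tau})$. Under the $k$-Cycle hypothesis, the exponent in $m\sqrt{n\tau}$ cannot be improved for sparse chains, even for one entry of $P^\ell$ at inverse-polynomial error.*

Unlike the estimator of [1], our algorithm reads the whole chain, and its logarithmic factors are large. We do not analyze bit complexity or report experiments.

### 1.2 Existing Approaches for MSTP-Estimation

*Local methods.* Monte Carlo sampling, local power iteration and their bidirectional combination [1] can be sublinear in $m$, but they are polynomial in $\ell$ and $1/\delta$. For PageRank with constant restart probability, tight worst-case and average-case bounds are known [2], and instance-optimality is studied in [3].

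*Algebraic methods.* Power iteration costs $O(m\ell)$, and repeated squaring costs $\widetilde O(n^\omega)$, where $\omega$ is the matrix multiplication exponent. In exact arithmetic one can also reduce $x^\ell$ modulo a minimal polynomial found by Wiedemann's method [8], at cost $\widetilde O(mn)$. None of these is subquadratic once $\ell\ge n$.

*Laplacian methods.* For undirected graphs, Orecchia, Sachdeva and Vishnoi [9] compute the heat kernel in nearly linear time by rational approximation. Their argument uses the fact that the spectrum is real.

For directed graphs, the closest work is [7]. It introduces singular-value approximation and sparsifies $P^\ell$ in nearly linear time, with polynomial dependence on the inverse accuracy. We use these sparsifiers inside the squaring recursion of Peng and Spielman [10]. That combination is analyzed in [7] for normal matrices. We need it for non-normal matrices and complex shifts, which is Lemma 4.

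*Spectra of stochastic matrices.* Dmitriev and Dynkin [11] confined the eigenvalues of an $n$-state chain to a wedge at $1$. Kellogg and Stephens [12] replaced $n$ by the length of the longest cycle. Cycle decompositions are a familiar way to control the antisymmetric part of a chain; see, for example, [4]. We combine them with a hitting set to *count* oscillating modes. Because $P$ need not be normal, we must count approximate eigenvalues, in the sense of pseudospectra [13].

Our decomposition is a variant of Fourier inversion of generating functions [14].

## 2 The Resonant MSTP-Estimation Algorithm

### 2.1 Algorithm

We start with two preprocessing steps. Both use known techniques [4, 5, 6, 7], and the Appendix proves them in the form we need. The first perturbs the chain so that a positive stationary distribution is known exactly.

**Lemma 1.** *Let $\zeta\in(0,1/10)$. In time $m\,\mathrm{polylog}(n/\zeta)$ one can compute, with high probability, a nonnegative integer matrix $W$ with the following properties.*

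- *It has $O(m)$ nonzero entries and total weight $\mathrm{poly}(n/\zeta)$.*
- *Its row sums and its column sums are the same vector $d$.*
- *The chain $P'=\mathrm{diag}(d)^{-1}W$ satisfies $\|P'-P\|_\infty\le8\zeta$.*
- *The stationary distribution $\mu=d/\sum_v d(v)$ of $P'$ is at least $\zeta/(2n)$ everywhere.*

For the rest of Section 2, $P$ denotes the perturbed chain and $P_{\rm in}$ the input. Unmarked norms and adjoints refer to the inner product $\langle x,y\rangle=\sum_v\mu(v)\overline{x_v}y_v$ on $\mathbb C^n$. Every stochastic matrix that preserves $\mu$ is a contraction in this norm.

For a contraction $B$, put $D_B=(I-B^*B)^{1/2}$, so that $\|D_By\|^2=\|y\|^2-\|By\|^2$. Following [7], up to a constant, we write $\widetilde B\approx_\kappa B$ if

$$|\langle x,(\widetilde B-B)y\rangle|\le\kappa\,\|D_{B^*}x\|\,\|D_By\|\qquad\text{for all }x,y. \tag{1}$$

This relation is preserved by taking adjoints, and it implies $\|(\widetilde B-B)y\|\le\kappa\|D_By\|$.

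**Lemma 2** (after [7]). *Let $L\ge1$ and $\kappa\in(0,1)$. With high probability one can compute stochastic matrices $Q_0=P,Q_1,\dots,Q_L$, all preserving $\mu$, such that*

$$Q_j\approx_\kappa P^{2^j}\quad\text{and}\quad Q_{j-1}^2\approx_\kappa P^{2^j}\qquad(1\le j\le L).$$

*Up to factors $\mathrm{poly}(L,1/\kappa,\log(n/\zeta))$, this takes time $m$, and each $Q_j$ with $j\ge1$ has $n$ nonzero entries.*

For a restart probability $\alpha$ and a frequency $\theta$, define the *complex PageRank operator*

$$R_\theta=\alpha\big(I-(1-\alpha)e^{-\mathrm i\theta}P\big)^{-1}.$$

For an integer $q\ge1$, we have

$$R_\theta^{\,q}=\sum_{k\ge0}w_k\,e^{-\mathrm ik\theta}P^k,\qquad w_k=\binom{k+q-1}{q-1}\alpha^q(1-\alpha)^k. \tag{2}$$

The weights $w_k$ form a negative binomial distribution. In particular, $\|R_\theta\|\le1$.

With $C$ a sufficiently large absolute constant, we fix

$$\zeta=\frac{\delta}{32n\ell_{\max}},\qquad q=\Big\lceil C\log\frac{n\ell_{\max}}\delta\Big\rceil,\qquad L=\lceil2\log_2(4\ell_{\max}+4)\rceil,\qquad\kappa=\frac1{32L^2}.$$

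> **Algorithm 1: COMPLEX-PAGERANK$(\alpha,\theta)$**
>
> 1. Put $z=(1-\alpha)e^{-\mathrm i\theta}$, $B_j=z^{2^j}Q_j$ and $A_j=(I+B_j)/2$.
> 2. Define $Z_L=I$, and $Z_j=\frac12I+2A_jZ_{j+1}A_j$ for $j<L$.
> 3. Define $N_0=I-(I-zP)Z_0$.
> 4. Return the operator $\widehat R_\theta=\alpha Z_0\sum_{k<L+5q}N_0^k$.

These matrices are never formed. Applying $Z_0$ takes at most two products with each $Q_j$. Hence $\widehat R_\theta$ and its adjoint can each be applied in time $\widetilde O(m)$.

> **Algorithm 2: Resonant-MSTP$(P_{\rm in},\ell_{\max},\delta)$**
>
> 1. Compute $P$ and $\mu$ by Lemma 1, and $Q_1,\dots,Q_L$ by Lemma 2.
> 2. For each power of two $h\le\ell_{\max}$, perform steps 3–6.
> 3. Put $\alpha=q/(h+q)$. Let $M$ be the power of two with $8(h+q)\le M<16(h+q)$.
> 4. Starting from $[0,2\pi)$, process each arc $[\theta,\theta+\beta)$ as follows.
>    - Compute $\widehat g$ within a factor $2$ of $\alpha/\|R_\theta\|$, by the power method on $\widehat R_\theta^{\,*}\widehat R_\theta$.
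>    - If $\widehat g>2(8\alpha+\beta)$, discard the arc.
>    - Otherwise, if $\beta>2\pi/M$, process both halves of the arc. If $\beta=2\pi/M$, add $\theta$ to $\Theta_h$.
> 5. For each $\theta\in\Theta_h$, output the operator $\Phi_{h,\theta}=\widehat R_\theta^{\,q}$.
> 6. For $h\le\ell<2h$, the estimate of $P_{\rm in}^\ell$ is
> $$\widehat P_\ell=\frac1{Mw_\ell}\sum_{\theta\in\Theta_h}e^{\mathrm i\ell\theta}\,\Phi_{h,\theta}.$$

### 2.2 Some Intuition Behind our Approach

The operator $R_\theta$ averages the powers of $P$ with rotating phases. The terms cancel unless the chain can sustain an oscillation of frequency $\theta$ for about $1/\alpha$ steps. We call such a frequency a resonance. Away from resonances $\|R_\theta\|\le1/8$, so $R_\theta^{\,q}$ is negligible. A reversible chain resonates only near $0$ and $\pi$.

Now consider a lazy chain made of disjoint directed cycles, each of length $k$ and each with its own speed. A walker on one cycle keeps track of its phase for about $k$ revolutions. This allows about $k$ distinguishable frequencies per octave. However, there are only $n/k$ cycles available to produce them. Longer cycles give sharper resonances but use up more states, and the two constraints meet at $k=\sqrt n$.

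We will show that every chain faces this trade-off. There is a set of about $n/k$ states that cuts all the cycles of the stationary flow into segments of length at most $k$. A function vanishing on that set cannot oscillate for much more than $k$ revolutions. So only about $n/k$ dimensions are left for sharper resonances.

### 2.3 Performance Analysis

We first show that the non-resonant frequencies can be dropped. Let $h,\alpha,M$ be as in Algorithm 2, and call the multiples of $2\pi/M$ in $[0,2\pi)$ *grid points*.

**Lemma 3.** *Let $h\le\ell<2h$. Let $\Theta$ be a set of grid points containing every grid point with $\|R_\theta\|>1/8$. Then*

$$\Big\|P^\ell-\frac1{Mw_\ell}\sum_{\theta\in\Theta}e^{\mathrm i\ell\theta}R_\theta^{\,q}\Big\|\le\frac{2e^{-2q}}{w_\ell},\qquad\text{and}\qquad w_\ell\ge\frac{e^{-q}}{(h+q+1)^2}.$$

*Proof.* Since $\ell<M$, averaging (2) over the whole grid gives

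$$\frac1M\sum_\theta e^{\mathrm i\ell\theta}R_\theta^{\,q}=w_\ell P^\ell+\sum_{j\ge1}w_{\ell+jM}P^{\ell+jM}.$$

The last sum has norm at most $\sum_{k\ge M}w_k\le\mathbb P[\mathrm{Bin}(M,\alpha)<q]$. As $M\alpha\ge8q$, a Chernoff bound makes this at most $e^{-2q}$. The grid points outside $\Theta$ contribute at most $8^{-q}\le e^{-2q}$ to the average. This proves the first claim.

The mode of $\mathrm{Bin}(h+q,\alpha)$ is $q$, so

$$w_h=\frac q{h+q}\,\mathbb P[\mathrm{Bin}(h+q,\alpha)=q]\ge(h+q+1)^{-2}.$$

Finally, $w_\ell\ge(1-\alpha)^hw_h=(1+q/h)^{-h}w_h\ge e^{-q}w_h$. ∎

Next we show that Algorithm 1 reaches high precision, although the $Q_j$ are only coarse approximations.

**Lemma 4.** *If $1/(\ell_{\max}+1)\le\alpha<1$, then $\|\widehat R_\theta-R_\theta\|\le32^{-q}$ for every $\theta$.*

*Proof.* Write $D_j=D_{P^{2^j}}$, $D_j'=D_{(P^*)^{2^j}}$ and $S_j=A_{j-1}\cdots A_0$. Empty products are the identity. All of $A_j$, $S_j$, $D_j$ and $D'_j$ are contractions.

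*The residual.* Let $N_j=I-(I-B_j)Z_j$ and $E_j=B_{j-1}^2-B_j$. Since $2(I-B_j)A_j=I-B_j^2$, we have

$$N_j=\big[I-(I-B_j^2)Z_{j+1}\big]A_j=(N_{j+1}+E_{j+1}Z_{j+1})A_j .$$

As $N_L=B_L$, it follows that

$$N_0=B_LS_L+N,\qquad\text{where }N=\sum_{j=1}^LE_jZ_jS_j. \tag{3}$$

Lemma 2 gives $|\langle x,E_jy\rangle|\le2\kappa\|D_j'x\|\|D_jy\|$. Hence $E_j=D_j'\Gamma_jD_j$ for some $\Gamma_j$ with $\|\Gamma_j\|\le2\kappa$.

*Two smoothing estimates.* The identity $\|D_jy\|^2+\|D_jP^{2^j}y\|^2=\|D_{j+1}y\|^2$ yields

$$2\|D_jA_jy\|\le\|D_jy\|+\|D_jP^{2^j}y\|+\|(Q_j-P^{2^j})y\|\le(\sqrt2+\kappa)\|D_{j+1}y\|.$$

Iterating, and using $(1+\kappa)^L\le2$, we obtain

$$\|D_jA_j\cdots A_{k-1}\|\le2\cdot2^{(j-k)/2}\qquad(0\le j\le k\le L). \tag{4}$$

For the second estimate we compare with exact powers. Put $C_a=(I+(zP)^{2^a})/2$ and

$$F_a=C_0\cdots C_{a-1}=2^{-a}\sum_{b<2^a}(zP)^b .$$

By convexity and telescoping, for every $i$,

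$$\|D_iF_ay\|^2\le2^{-a}\sum_{b<2^a}\big(\|P^by\|^2-\|P^{b+2^i}y\|^2\big)\le2^{i-a}\|y\|^2.$$

We also have $\|(A_a-C_a)y\|\le\frac\kappa2\|D_{a+1}y\|$ and

$$A_0\cdots A_{k-1}=F_k+\sum_{a<k}F_a(A_a-C_a)A_{a+1}\cdots A_{k-1}.$$

Together with (4), these give $\|D_iA_0\cdots A_{k-1}\|\le(1+\sqrt2L\kappa)\,2^{(i-k)/2}$. The same argument applies to $P^*$, $Q_j^*$ and $\bar z$. Taking the adjoint of that version gives

$$\|S_kD_i'\|\le2\cdot2^{(i-k)/2}\qquad(0\le i,k\le L). \tag{5}$$

*Powers of the residual.* Unrolling the definition of $Z_j$ gives

$$Z_jS_j=\sum_{k=j}^Lc_k2^{k-j}A_j\cdots A_{k-1}S_k,\qquad c_k\in\{\tfrac12,1\}.$$

By (4) and (5), for $1\le i,j\le L$,

$$\|D_jZ_jS_jD_i'\|\le4L\,2^{(i-j)/2},\qquad\|D_jZ_jS_j\|\le4L\,2^{(L-j)/2}.$$

Expand $N^p$ into $L^p$ terms of the form

$$D'_{j_1}\Gamma_{j_1}\,(D_{j_1}Z_{j_1}S_{j_1}D'_{j_2})\,\Gamma_{j_2}\cdots\Gamma_{j_p}\,(D_{j_p}Z_{j_p}S_{j_p}).$$

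Within each term the powers of two telescope. Therefore

$$\|N^p\|\le2^{L/2}(8\kappa L^2)^p=2^{L/2}4^{-p}.$$

Define $\|y\|_\star=\sup_{p\ge0}4^p\|N^py\|$. Then $\|y\|\le\|y\|_\star\le2^{L/2}\|y\|$, and $N$ has $\star$-norm at most $1/4$. Since $\alpha2^{L/2}\ge4$, we have

$$\|B_LS_L\|\le e^{-\alpha2^L}\le2^{-L/2}/4 ,$$

so $B_LS_L$ also has $\star$-norm at most $1/4$. By (3), $\|N_0^p\|\le2^{L/2-p}$ for every $p$. The lemma follows because $\widehat R_\theta=R_\theta(I-N_0^{L+5q})$. ∎

These two lemmas give the accuracy of the algorithm.

**Theorem 1.** *For every finite chain $P_{\rm in}$, with high probability, $\|\widehat P_\ell-P_{\rm in}^\ell\|_\infty\le\delta$ holds simultaneously for all $1\le\ell\le\ell_{\max}$.*

*Proof.* Fix $h$, and note that $\alpha\ge1/(\ell_{\max}+1)$. Define

$$g_\alpha(\theta)=\min_{\|x\|=1}\|e^{\mathrm i\theta}x-(1-\alpha)Px\|=\alpha/\|R_\theta\|.$$

This function is $1$-Lipschitz and at most $2$. Thus $\|R_\theta\|\ge\alpha/2$, and Lemma 4 puts $\|\widehat R_\theta\|$ within $10\%$ of $\|R_\theta\|$.

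The power method with a random start finds $\|\widehat R_\theta\|$ within a factor $3/2$ in $O(\log(n/p_f))$ iterations, except with probability $p_f$ [15]. At most $2M$ arcs are tested for each $h$. So, with $\widetilde O(1)$ iterations per test, every estimate $\widehat g$ is within a factor $2$ of $g_\alpha(\theta)$ with high probability.

A discarded arc has $g_\alpha(\theta)>8\alpha+\beta$ at its left endpoint, and hence $g_\alpha>8\alpha$ throughout. So $\Theta_h$ satisfies the hypothesis of Lemma 3. By Lemma 4,

$$\|\widehat R_\theta^{\,q}-R_\theta^{\,q}\|\le(1+32^{-q})^q-1\le e^{-2q}.$$

It follows that

$$\|\widehat P_\ell-P^\ell\|\le3e^{-2q}/w_\ell\le3(\ell_{\max}+q+1)^2e^{-q}.$$

Every matrix satisfies $\|B\|_\infty\le(\min_v\mu(v))^{-1/2}\|B\|$. Since $\min_v\mu(v)\ge\zeta/(2n)$, our choice of $q$ gives $\|\widehat P_\ell-P^\ell\|_\infty\le\delta/2$. Finally, $\|P^\ell-P_{\rm in}^\ell\|_\infty\le8\ell\zeta\le\delta/4$. ∎

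So far, nothing prevents the search from keeping all $M$ frequencies. To bound the running time we must use the nonnegativity of $P$. Define the self-adjoint operators

$$U=I-\frac{P+P^*}2\succeq0,\qquad J=\frac{P-P^*}{2\mathrm i}.$$

On an eigenvector, $U$ measures decay and $J$ measures rotation.

**Lemma 5.** *For each integer $k\ge1$ there is a set $T$ of $O((n/k)\log n)$ states such that $\langle x,Jx\rangle\le k\langle x,Ux\rangle$ for every $x$ that vanishes on $T$.*

*Proof.* The flow $f(u,v)=\mu(u)P(u,v)$ is a circulation, and

$$\langle x,Jx\rangle=\sum_{u,v}f(u,v)\,\mathrm{Im}(\overline{x_u}x_v),\qquad\langle x,Ux\rangle=\tfrac12\sum_{u,v}f(u,v)\,|x_u-x_v|^2.$$

Write $f$ as a nonnegative combination of at most $n^2$ simple directed cycles, loops included.

If $k\ge n$, take $T=\emptyset$. Otherwise, consider all windows of $k$ consecutive states on the cycles longer than $k$. There are at most $n^3$ such windows. In any collection of them, some state lies in at least a $k/n$ fraction. Choosing states greedily therefore gives a set $T$ of size $O((n/k)\log n)$ that meets every window.

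Now let $y_0,\dots,y_p=y_0$ be complex numbers with $p\le k$. Each $|y_i-y_0|$ is at most half the perimeter of this polygon, so

$$\sum_{i<p}\mathrm{Im}(\overline{y_i}y_{i+1})=\sum_{i<p}\mathrm{Im}\big(\overline{(y_i-y_0)}(y_{i+1}-y_i)\big)\le\frac12\Big(\sum_{i<p}|y_{i+1}-y_i|\Big)^2\le\frac k2\sum_{i<p}|y_{i+1}-y_i|^2.$$

The values of $x$ along a cycle of length at most $k$ form such a polygon. A longer cycle is cut by $T$ into segments of at most $k$ edges. Along each segment the values start and end at $0$, so they also form such a polygon. Summing with the cycle weights proves the lemma. ∎

Call $\theta$ a *$\gamma$-resonance* if $\|Px-e^{\mathrm i\theta}x\|\le\gamma$ for some unit vector $x$. Let $\nu(\gamma)$ be the largest number of $\gamma$-resonances in $[0,2\pi)$ whose pairwise differences are all at least $\gamma$.

**Theorem 2.** *Let $P$ be any chain on $n$ states with a positive stationary distribution, and let $\gamma>0$. Then $\nu(\gamma)=O(n\log n)$. If, for some integer $\tau\ge1$,*

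$$\max_s\|e_sP^{\tau-1}-e_sP^\tau\|_{TV}\le3/4, \tag{6}$$

*then $\nu(\gamma)=O(\sqrt{n\tau}\,\log n)$. The implied constants are absolute.*

*Proof.* By complex conjugation, it suffices to count $\gamma$-separated resonances $0\le\theta_1<\dots<\theta_r\le\pi$. Put $\lambda_j=e^{\mathrm i\theta_j}$, and choose unit vectors $x_j$ with $\|Px_j-\lambda_jx_j\|\le\gamma$.

*Step 1: the vectors are nearly orthogonal.* Let $G_{ij}=\langle x_i,x_j\rangle$. We have $\|D_Px_j\|^2=1-\|Px_j\|^2\le2\gamma$, so

$$|G_{ij}-\langle Px_i,Px_j\rangle|=|\langle D_Px_i,D_Px_j\rangle|\le2\gamma.$$

Also $|\langle Px_i,Px_j\rangle-\overline{\lambda_i}\lambda_jG_{ij}|\le2\gamma$. Hence $|\lambda_i-\lambda_j|\,|G_{ij}|\le4\gamma$.

As $|\lambda_i-\lambda_j|\ge\frac2\pi\gamma|i-j|$, we get $|G_{ij}|\le2\pi/|i-j|$ for $i\ne j$. Every absolute row sum of $G$ is therefore at most $\Lambda=1+4\pi(1+\ln r)$. Since $G$ has rank at most $n$, we have $r=\operatorname{tr}G\le n\Lambda$. This proves $r=O(n\log n)$, and hence also $\Lambda=O(\log n)$.

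*Step 2: under (6), every resonance is slow.* We claim that

$$\theta_j\le21\sqrt{\tau\gamma}. \tag{7}$$

This is immediate if $\tau\gamma\ge1/2$, so assume otherwise, and drop the index $j$. For $k\le\tau$ we have $\|P^kx-\lambda^kx\|\le\tau\gamma$. Thus $\|P^kx\|\ge1/2$ and $1-\|P^kx\|^2\le2\tau\gamma$.

Fix a state $s$, and let $p=e_sP^{\tau-1}$ and $p'=e_sP^\tau$. By (6), the measure $\min(p,p')$ has mass at least $1/4$. Sum the inequality

$$|px-p'x|^2\le2|x_v-px|^2+2|x_v-p'x|^2$$

over $v$ against this measure. This gives $|px-p'x|^2\le8(\mathrm{Var}_p\,x+\mathrm{Var}_{p'}x)$. Averaging over $s\sim\mu$, we obtain

$$\|P^{\tau-1}x-P^\tau x\|^2\le8\big(2-\|P^{\tau-1}x\|^2-\|P^\tau x\|^2\big)\le32\tau\gamma.$$

On the other hand,

$$\|P^{\tau-1}x-P^\tau x\|\ge|1-\lambda|\,\|P^{\tau-1}x\|-\gamma\ge\theta/\pi-\gamma .$$

Since $\gamma\le\sqrt{\tau\gamma}$, (7) follows. Consequently

$$\langle x_j,Ux_j\rangle\le\theta_j^2/2+\gamma\le u,\qquad\text{where }u=222\,\tau\gamma. \tag{8}$$

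*Step 3: counting within one octave.* Let $\beta\ge\gamma$, and suppose that $b\ge1$ of the $\theta_j$ lie in $[\beta,2\beta)$. Separation gives $b\le2\beta/\gamma$. We show that also

$$b=O\big(n\tau\log^2n\cdot\gamma/\beta\big). \tag{9}$$

If $\beta\le4u$, this follows from Step 1. Suppose instead that $\beta>4u$. Then $\gamma<\beta/888$. Moreover (8) gives $u\ge\beta^2/2$, so $\beta<1/2$.

Let $k=\lfloor\beta/(4u)\rfloor\ge\beta/(8u)$, and take $T$ from Lemma 5. Consider the Hermitian $b\times b$ matrix

$$H_{ij}=\langle x_i,(J-kU)x_j\rangle ,$$

indexed by the resonances in the octave. It has three properties.

1. Each diagonal entry is at least $\sin\beta-\gamma-ku\ge\beta/4$.
2. It has at most $|T|$ positive eigenvalues. Indeed, by Lemma 5 its quadratic form is nonpositive on those vectors $c$ for which $\sum_jc_jx_j$ vanishes on $T$. These form a subspace of codimension at most $|T|$.
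3. Every eigenvalue is at most $4\beta\Lambda$.

For the third property, note that $U\succeq0$, so it suffices to bound the matrix with entries

$$\langle x_i,Jx_j\rangle=\frac{\langle x_i,Px_j\rangle-\langle Px_i,x_j\rangle}{2\mathrm i}.$$

Each entry has modulus at most $\frac12|\lambda_j-\overline{\lambda_i}|\,|G_{ij}|+\gamma\le2\beta|G_{ij}|+\gamma$. The absolute row sums are therefore at most $2\beta\Lambda+b\gamma\le4\beta\Lambda$.

The three properties give

$$b\beta/4\le\operatorname{tr}H\le4\beta\Lambda|T| .$$

Thus $b\le16\Lambda|T|=O((n/k)\log^2n)$, which is (9).

*Step 4: summing over octaves.* At most one $\theta_j$ lies in $[0,\gamma)$. Taking $\beta=2^i\gamma$ gives

$$r\le1+\sum_{i\ge0}\min\big\{2^{i+1},\ O(n\tau\log^2n)\,2^{-i}\big\}=O(\sqrt{n\tau}\,\log n).\qquad∎$$

The bound does not depend on $\gamma$. It therefore controls every level of the search, at every horizon.

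**Theorem 3.** *Let $P_{\rm in}$ have aperiodicity time $\tau$. With high probability, Algorithm 2 runs in time $\widetilde O(m\sqrt{n\tau})$ and outputs $\widetilde O(\sqrt{n\tau})$ operators, each applicable on either side in time $\widetilde O(m)$.*

*Given $\sigma$, all the vectors $\sigma\Phi_{h,\theta}$ can be stored within the same total time. Afterwards, for any $\ell\le\ell_{\max}$, each entry of $\sigma\widehat P_\ell$ takes time $\widetilde O(\sqrt{n\tau})$.*

*Proof.* For $k\le n$ we have $\|P^k-P_{\rm in}^k\|_\infty\le8n\zeta\le1/4$. So if $\tau<n$, the perturbed chain satisfies (6). If $\tau=n$, we use the first bound of Theorem 2. In both cases $\nu(\gamma)=O(\sqrt{n\tau}\log n)$ for every $\gamma$.

Fix $h$ and an arc length $\beta\ge2\pi/M$. Then $\alpha\le16q/M\le3q\beta$. The left endpoint $\theta$ of a surviving arc has $g_\alpha(\theta)\le4(8\alpha+\beta)$. Replacing $(1-\alpha)P$ by $P$ adds at most $\alpha$, so $\theta$ is a $\gamma$-resonance for

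$$\gamma=103q\beta\ge33\alpha+4\beta .$$

The left endpoints are multiples of $\beta$, so they split into $103q$ classes, each $\gamma$-separated. Hence at most $103q\,\nu(\gamma)$ arcs of length $\beta$ survive.

There are $\widetilde O(1)$ pairs $(h,\beta)$. Each surviving arc leads to at most two tests, and each test costs $\widetilde O(m)$. Applying $\Phi_{h,\theta}$ takes $q$ applications of $\widehat R_\theta$. Finally, each coefficient $e^{\mathrm i\ell\theta}/(Mw_\ell)$ takes $\widetilde O(1)$ operations. ∎

## 3 Applications of MSTP Estimation

- **Continuous-time chains and heat kernels.** Let $\mathcal G$ be a generator with $n$ states, at most $m$ nonzero entries (where $m\ge n$), and exit rates at most $\rho$. Given a horizon $T$, put
$$\varepsilon=\frac{\delta}{4\rho(2\rho T+1)},\qquad P=I+\varepsilon\mathcal G .$$
Then $P$ is lazy, and $\|P-e^{\varepsilon\mathcal G}\|_\infty\le(2\varepsilon\rho)^2$. For $0\le u\le T$ this gives
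$$\|P^{\lfloor u/\varepsilon\rfloor}-e^{u\mathcal G}\|_\infty\le2\varepsilon\rho(2\rho T+1)=\delta/2.$$
So $\sigma e^{u\mathcal G}$ can be computed to $\ell_1$ error $\delta$ in time $m\sqrt n\,\mathrm{polylog}(n(1+\rho T)/\delta)$. By comparison, uniformization takes about $m\rho T$ operations. Heat kernels of directed graphs, the test case of [1], are the case $\rho=1$.

- **Hitting and ruin times.** Making a target set absorbing preserves laziness. Apply the operators $\Phi_{h,\theta}$ in reverse, to the indicator vector of that set. For a lazy chain this takes time $\widetilde O(m\sqrt n)$. Afterwards, the probability of hitting the set by time $\ell$, from any given state, takes time $\widetilde O(\sqrt n)$ and has error at most $\delta$. Differences give first-hit probabilities to error $2\delta$.

- **Graph diffusions.** For arbitrary weights $a_1,\dots,a_{\ell_{\max}}$, the vector $\sum_\ell a_\ell\,\sigma\widehat P_\ell$ approximates $\sum_\ell a_\ell\,\sigma P^\ell$ to $\ell_1$ error $\delta\sum_\ell|a_\ell|$. Its coefficients on the vectors $\sigma\Phi_{h,\theta}$ come from one fast Fourier transform for each $h$. The total time is $\widetilde O(m\sqrt{n\tau}+\ell_{\max})$.

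- **Dense lazy chains.** The frequencies at one level of the search can be processed together, and so can the final operators. Only $Q_0=P$ can have more than $\widetilde O(n)$ nonzero entries. So, apart from $\widetilde O(m+n^{3/2})$ other work, computing $\sigma P^\ell$ takes $\widetilde O(1)$ products of an $n\times n$ matrix with an $n\times\widetilde O(\sqrt n)$ matrix. By rectangular matrix multiplication [16], the total is $O(n^{2.05})$, close to the size of the input.

## 4 Lower Bounds

Call a state *lazy* if its holding probability is at least $1/2$. Both constructions use the following fact. Suppose that, from every start, the walk is certain to occupy a lazy state at one of the times $0,\dots,\tau-1$. Then the aperiodicity time is at most $\tau$.

To see this, insert one hold at the first such visit. This maps paths of $\tau-1$ steps injectively to paths of $\tau$ steps, preserving the endpoint and at least half the probability. Hence $e_sP^\tau\ge\frac12e_sP^{\tau-1}$ for every $s$.

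**Theorem 4.** *For every $1\le\tau\le n$ there is a chain with $n$ states, at most $2n$ transitions and aperiodicity time at most $\tau$, with the following property. Any linear space of matrices that comes within $1/2$ of each of $P,\dots,P^{2n}$ in $\|\cdot\|_\infty$ has dimension $\Omega(\sqrt{n\tau})$.*

*Proof.* Take the path $0\to1\to\dots\to n-1$ with the last state absorbing. Every other state whose index is a multiple of $\tau$ holds with probability $1/2$.

Starting from $0$, the time $T_x$ to reach $x$ equals $x$ plus a sum of $\lceil x/\tau\rceil$ independent geometric variables, each of mean $1$ and variance $2$. Thus $\mathrm{Var}\,T_x\le4n/\tau$.

Let $\Delta=\lceil8\sqrt{n/\tau}\rceil$ and $r=\lfloor(n-1)/(2\Delta)\rfloor$. For $0\le a<r$, put

$$I_a=[2a\Delta,\,2(a+1)\Delta),\qquad \ell_a=\mathbb E\,T_{2a\Delta}+\Delta\le2n .$$

By Chebyshev's inequality, the walk is in $I_a$ at time $\ell_a$ with probability at least $7/8$.

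Suppose $\|B_a-P^{\ell_a}\|_\infty\le1/2$ for each $a$. Then the $r\times r$ matrix with entries $e_0B_a\mathbf 1_{I_b}$ is strictly diagonally dominant, so the $B_a$ are linearly independent. The dimension is therefore at least $\max\{r,1\}=\Omega(\sqrt{n\tau})$. ∎

The *$k$-Cycle hypothesis* [17, 18] is the following conjecture. For every $\epsilon>0$ there is a $k$ such that directed $k$-cycles in $m$-edge graphs cannot be detected in time $O(m^{2-\epsilon})$. We apply it to randomized algorithms, in the same machine model as our upper bound. The reduction below is itself unconditional. It adapts the device that Potechin and Shallit [19] used for unary automata, in which a vertex is encoded by a delay.

**Theorem 5.** *Fix $c\in[0,1]$ and $\epsilon\in(0,1/2]$. Suppose that a bounded-error algorithm computes one given entry of $P^\ell$, to additive error $\delta$, in time $\widetilde O(m^{(3+c)/2-\epsilon})$ on all chains with at most $m$ transitions and aperiodicity time at most $m^c$. Then, for every fixed $k\ge3$, directed $k$-cycles can be detected in time $\widetilde O(m^{2-\epsilon})$. For $c=0$, an algorithm for lazy chains suffices.*

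*Proof.* Constants may depend on $k$. Take a graph with $m$ edges and no isolated vertices, where $m$ is large.

We first use color-coding [20]. Color the vertices at random with $\mathbb Z_k$, and keep only the edges that increase the color by one. A given $k$-cycle survives with constant probability. Split each vertex $v$ of color $0$ into a copy $v$ with its out-edges and a copy $v'$ with its in-edges. It remains to decide whether some $v$ reaches its own copy $v'$ in this layered graph.

Put

$$\tau=\lfloor m^c\rfloor,\qquad\Delta=\lceil\sqrt{m/\tau}\,\log^2m\rceil,\qquad r=\lfloor m/\Delta\rfloor .$$

Divide the vertices of color $0$ into $O(\Delta)$ batches of size $r$, padding with isolated vertices if needed. For a batch $v_1,\dots,v_r$, build a chain as follows.

- An entry path $a_0\to\dots\to a_{r\Delta}$ starts at $s=a_0$. At $a_{i\Delta}$, for $1\le i\le r$, the walk leaves for $v_i$ with probability $1/(r-i+1)$. The index $i$ is therefore uniform.
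- In the layered graph, the walk follows a uniformly random out-edge.
- Each $v_j'$ leads to position $b_{j\Delta}$ of an exit path $b_0\to\dots\to b_{r\Delta}=t$.
- The state $t$ and all dead ends lead to an absorbing sink.
- Finally, add holding probability $1/2$ at $t$, at all layered vertices, and at all $a_x$ and $b_x$ with $\tau\mid x$.

This chain has $O(m)$ transitions and aperiodicity time at most $\tau$. It is lazy when $c=0$. Set

$$\ell=r\Delta+k+2+\lfloor r\Delta/\tau\rfloor .$$

A route from $s$ to $t$ through $v_i$ and $v_j'$ makes $(r+i-j)\Delta+k+2$ moves. Before reaching $t$, it passes $H=(r+i-j)\Delta/\tau+O(1)$ lazy states. Given the route, the number of holds before arrival is a sum of $H$ independent geometric variables of mean $1$.

*Suppose $i=j$.* The walk arrives at time exactly $\ell$ if it holds $y=\lfloor r\Delta/\tau\rfloor=H+O(1)$ times. This has probability

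$$\binom{y+H-1}{y}2^{-y-H}=\Omega(H^{-1/2}).$$

The route itself has probability at least $m^{-k}/r$. So if some $v_i$ reaches $v_i'$, then $P^\ell(s,t)=\Omega(m^{-k-3/2})$.

*Suppose $i\ne j$.* The mean times of arrival at $t$ and of departure from $t$ lie on the same side of $\ell$, at distance at least $\Delta-O(1)$. Since $H=O(m/\tau)$, Bernstein's inequality for geometric variables bounds the conditional probability of being at $t$ at time $\ell$ by

$$\exp\big(-\Omega(\min\{\Delta^2/H,\ \Delta\})\big)=e^{-\Omega(\log^2m)} .$$

So if no $v_i$ reaches $v_i'$, then $P^\ell(s,t)\le e^{-\Omega(\log^2m)}$.

An estimate with $\delta=m^{-k-2}$ therefore decides the batch. There are $\widetilde O(m^{(1-c)/2})$ batches. Repeating each estimate $O(\log m)$ times to control errors gives total time $\widetilde O(m^{2-\epsilon})$. ∎

## Appendix: The Preprocessing Steps

Both proofs use *greedy patching*. Suppose we are given nonnegative row deficits and column deficits with equal totals. Repeatedly choose a deficient row and a deficient column, and add the smaller of their two deficits to that entry. This removes all deficits, with at most one new entry for each row or column.

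**Proof of Lemma 1.** We use the following result ([4, Section 7.1] combined with [6]). A PageRank vector with restart probability $\zeta$ can be computed to Euclidean error $\xi$, with high probability, in time $m\,\mathrm{polylog}(n/(\zeta\xi))$.

Let $p=\zeta\mathbf 1/n+(1-\zeta)pP$. Then $p\ge\zeta/n$ and $pP\le p/(1-\zeta)$ entrywise. Compute $p$ to error $\zeta^2/(2n)$, multiply by $K=\lceil2n^2/\zeta^2\rceil$, and round. This gives an integer vector $d$ with

$$(1-\zeta)Kp\le d\le(1+\zeta)Kp .$$

In particular, $d\ge n/\zeta$ and $\mu\ge\zeta/(2n)$. Moreover $(1-3\zeta)\,dP\le d$, because $(1-3\zeta)(1+\zeta)\le(1-\zeta)^2$.

Put $W_0(u,v)=\lfloor(1-3\zeta)d(u)P(u,v)\rfloor$. Its column sums are at most $d$, and its row sums lie between $(1-4\zeta)d$ and $d$. Patch it greedily to obtain $W$. Row $u$ of $P$ and row $u$ of $P'$ both dominate $W_0(u,\cdot)/d(u)$, which has mass at least $1-4\zeta$. So they differ by at most $8\zeta$ in $\ell_1$. ∎

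**Proof of Lemma 2.** The construction follows [5, 7].

*Pieces.* Consider a nonnegative matrix $A$, restricted to its nonzero rows and columns, with row sums $a$ and column sums $b$. To *normalize* a matrix of this shape, multiply it by $\mathrm{diag}(a)^{-1/2}$ on the left and $\mathrm{diag}(b)^{-1/2}$ on the right. Call $A$ a *$\lambda$-piece* if its normalization has second singular value at most $1-\lambda$. A rank-one matrix is a $1$-piece.

Write $V_a(x)=\min_c\sum_ua_u|x_u-c|^2$. Expanding around the weighted means shows that a $\lambda$-piece satisfies

$$\lambda\big(V_a(x)+V_b(y)\big)\le\sum_{u,v}A(u,v)|x_u-y_v|^2. \tag{10}$$

*Sparsifying a piece.* Let $\eta\in(0,1/4)$, and suppose that the entries of $a$ and $b$ are multiples of a unit $\xi$. Sample $K=O(\eta^{-2}\log(n/p_f))$ entries independently from each row and from each column, in proportion to their weights. Give each sampled pair $(u,v)$ the weight

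$$\frac{a_ub_v}{K(a_u+b_v)}\le\frac{\min(a_u,b_v)}{K}.$$

The sum $\widehat A$ of the samples has expectation $A$.

After normalization, each sample has norm at most $1/K$, and both matrix variances are at most $1/K$. We apply the matrix Bernstein inequality [21] to the matrix and Chernoff bounds to its marginals. Except with probability $p_f$, the normalized error is at most $\eta$ and all marginals are correct to within a factor $1\pm\eta$.

Multiply $\widehat A$ by $1-\eta$, round down to multiples of $\xi/\lceil n/\eta\rceil$, and patch greedily to restore the marginals $a,b$. The removed part has marginals at most $4\eta a,4\eta b$, and the patch has marginals at most $3\eta a,3\eta b$. By Cauchy–Schwarz, their normalized norms are at most $4\eta$ and $3\eta$. So the result $\widetilde A$ has normalized error at most $8\eta$. Its marginals are exact, and therefore

$$\Big|\sum_{u,v}\overline{x_u}\,(\widetilde A-A)(u,v)\,y_v\Big|\le8\eta\sqrt{V_a(x)V_b(y)}. \tag{11}$$

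*One round.* Let $B$ be a stochastic matrix preserving $\mu$, and suppose $\mathrm{diag}(d)B$ is a sum of $\lambda$-pieces. Sparsify every piece, and call the resulting chain $\widetilde B$. Sum (11) over the pieces and use Cauchy–Schwarz. Then apply (10) to the pairs $(x,B^*x)$ and $(By,y)$. We have

$$\sum_{u,v}\mu(u)B(u,v)\,|(By)_u-y_v|^2=\|D_By\|^2,$$

and the analogous identity holds for $B^*$. Hence $\widetilde B\approx_{8\eta/\lambda}B$.

*From $Q_j$ to $Q_{j+1}$.* We use two rounds. With $W_j=\mathrm{diag}(d)Q_j$, the first round uses the decomposition

$$\mathrm{diag}(d)Q_j^2=\sum_vW_j(\cdot,v)\,W_j(v,\cdot)/d(v).$$

These pieces have rank one and marginals $W_j(\cdot,v)$ and $W_j(v,\cdot)$, so they can be sampled without being formed. The result has $O(K)$ times as many nonzero entries as $Q_j$.

For the second round, group the entries by weight, within factors of two. Regard each group as a bipartite graph between rows and columns. Saranurak and Wang [22] partition the vertices of a graph, in nearly linear time and with high probability, so that each part induces conductance at least $1/\mathrm{polylog}\,n$ and at most half of the edges lie between parts. Repeat this on the leftover edges. By Cheeger's inequality, we obtain $\lambda$-pieces with $\lambda=1/\mathrm{polylog}\,n$. Each state occurs in $O(\log n)$ pieces per group.

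The unit $\xi$ starts at $1$ and shrinks by a factor $\lceil n/\eta\rceil$ in each round. So there are $O(\log(n/\zeta)+L\log(n/\eta))$ groups. This gives the stated bounds on size and time, with $p_f$ small enough for a union bound over all pieces.

*Accumulated error.* Suppose that $\widetilde B=B+E\approx_\epsilon B$ with $\epsilon\le1$, where both matrices are contractions. We need two facts.

First, $\widetilde B^2\approx_{\epsilon+\epsilon^2}B^2$. To see this, write $\widetilde B^2-B^2=EB+BE+E^2$ and apply (1) to each term. Then use Cauchy–Schwarz with the identity $\|D_By\|^2+\|D_BBy\|^2=\|D_{B^2}y\|^2$ and its adjoint version.

Second, $\|D_{B^*}By\|\le\|D_By\|$, and so

$$\|D_{\widetilde B}y\|^2\le\|D_By\|^2+2|\langle By,Ey\rangle|\le(1+2\epsilon)\|D_By\|^2 .$$

The same holds for the adjoints. Hence $B'\approx_{\kappa_0}\widetilde B$ implies $B'\approx_{\epsilon+4\kappa_0}B$.

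Choose $\eta$ so that each round has error at most $\kappa_0=\kappa/(81L^2)$. The error $\kappa_j$ of $Q_j$ then obeys $\kappa_{j+1}\le\kappa_j+\kappa_j^2+8\kappa_0$, starting from an exact $Q_0$. By induction, both $Q_{j-1}^2$ and $Q_j$ have error at most $9j\kappa_0\le\kappa$ for all $1\le j\le L$. ∎
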